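# An Audited Descent Method and the Cost of Omitting Function Values in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, what it costs to accept trial points by derivative information alone when the problem constants are unknown. Let the $p$th derivative of the objective be $L$-Lipschitz on the initial level set, and let the initial optimality gap be at most $\Delta$. With known constants, finding a point of gradient norm at most $\varepsilon$ takes on the order of $T=\Delta L^{1/p}\varepsilon^{-(p+1)/p}$ evaluations. Suppose instead that $(L,\Delta)$ is one of $K$ pairs whose gaps are distinct powers of two and which share the same sufficiently large $T$. We prove that the dimension-free complexity without function values is $\Theta(KT)$ for deterministic methods and $\Theta(T+KT^{p/(p+1)})$ for randomized methods, against $O(T+\log K)$ with function values. The randomized bound is attained by a new descent method that retests its own path at random positions. Knowing neither $L$ nor $\Delta$, this method needs $O(T)$ expected evaluations plus a term of order $1/\varepsilon$. No deterministic method without function values has this leading term uniformly in $L$ and $\Delta$.

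**Keywords:** objective-function-free optimization, line search, filter method, evaluation complexity, randomized algorithm.

**MSC(2020):** 65K05, 90C30, 90C60

## 1 Introduction

Our subject is the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and possibly nonconvex. We write $g=\nabla f$, and $\|\cdot\|$ denotes the Euclidean norm or the norm it induces on multilinear forms. The starting point is $x_0$, its level set is $\Omega=\{x: f(x)\le f(x_0)\}$, and $x$ is called *$\varepsilon$-critical* if $\|g(x)\|\le\varepsilon$. An integer $p\ge1$ is fixed and $\theta=p/(p+1)$. The letters $c$ and $C$ denote positive constants that depend only on $p$, as do the constants in $O(\cdot)$ and $\Theta(\cdot)$ in our results.

Let $\mathcal P(L,\Delta)$ be the class of problems, of any dimension, that satisfy the following assumptions.

**A1** $f$ is $p$ times continuously differentiable on $\mathbb R^n$, and $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

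**A2** $f(x_0)-\inf f\le\Delta$.

The filter of Fletcher and Leyffer [7] was adapted in [8, 9] so that a trial point is judged by the components of its residual or gradient. Chen and Sun [5] let the envelope of this filter shrink with the step-length, and argued that gradients are a sound basis for accepting steps in a line search. Their algorithm still evaluates $f$, both in an Armijo test and in a ceiling on the filter iterates, and their convergence proof uses both. This raises the question of whether derivative tests can replace function values entirely, and at what cost.

When the constants are known, nothing is lost in the dimension-free worst case. The optimal number of evaluations then has the order of

$$T=T(L,\Delta)=\Delta L^{1/p}\varepsilon^{-(p+1)/p},\tag{1.2}$$

see [2, 3], and steps of a fixed length attain it. The role of a line search is to cope with unknown constants. For convex functions, gradients suffice for this purpose [14]. For nonconvex functions, AdaGrad-type methods [10, 16] and the regularization method of [11] reach the optimal power of $\varepsilon$ without evaluating $f$. Their bounds, however, grow faster than (1.2) in the problem constants, and they assume global smoothness. Searching over a grid of step-sizes gives the tuned rate up to logarithmic factors [1, 12]. Varner and Patel [15] treat local smoothness by means of occasional function values. Carmon and Hinder [4] prove lower bounds on the cost of unknown constants in stochastic convex optimization.

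The closest earlier work is that of Chewi, Bubeck and Salim [6]. For $n=p=1$ and known constants, they show that gradient-only methods need $\Theta(T)$ evaluations if deterministic and $\Theta(\sqrt T)$ if randomized. Our hard functions are multiscale versions of theirs, and Lemma 4.2 develops the sampling idea behind their upper bound. Sampling the gradient at a random point of a step is also familiar from nonsmooth optimization [17].

In this paper an *evaluation* returns $\nabla f,\dots,\nabla^pf$ at one point. A method that uses no other information about $f$ is *objective-free*. An evaluation *with value* at $x$ also returns $f(x)-f(x_0)$. A method *solves* a class within $N$ evaluations if, for each problem in the class, one of its first $N$ evaluation points is $\varepsilon$-critical. A randomized method must achieve this with probability at least $1/2$. We fix a unit $\Delta_0>0$ and put $\Delta_i=2^i\Delta_0$ for $i\in\mathbb Z$.

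**Theorem 1.1.** *There is a constant $T_0\ge1$, depending only on $p$, with the following property. Let $I\subset\mathbb Z$ be finite and nonempty, and let $T_i=T(L_i,\Delta_i)\ge T_0$ for $i\in I$. The least number of evaluations within which $\bigcup_{i\in I}\mathcal P(L_i,\Delta_i)$ can be solved is*

1. *$\Theta\big(\sum_i T_i\big)$ for deterministic objective-free methods;*
2. *$\Theta\big(\max_iT_i+\sum_iT_i^{\theta}\big)$ for randomized objective-free methods;*
3. *$O\big(\max_iT_i+\log|I|\big)$ for deterministic methods with values.*

Thus a deterministic objective-free method can do no better, up to a constant, than to run a separately tuned method for every scale. Randomization removes this loss from the leading term.

Our algorithm needs no list of candidates. For $p=1$, without knowing $L$ or $\Delta$, its expected number of gradient evaluations is at most

$$C\left(\frac{L\Delta}{\varepsilon^2}+\frac{\sqrt{L\Delta}}{\varepsilon}\Big(1+\log^2\frac{\Delta}{\Delta_0}\Big)\right)\qquad\text{whenever }\varepsilon^2\le L\Delta.\tag{1.3}$$

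This applies to every twice continuously differentiable function with $\Omega$ compact, which is the setting of [5]. To our knowledge, no earlier objective-free method has this leading term when both constants are unknown.

Section 2 introduces the derivative test, and Section 3 states the algorithm. The upper bounds are proved in Section 4. Section 5 contains the lower bounds, including bounds for methods that never step back and for methods allowed a few function values. Section 6 concludes.

## 2 The derivative test

### 2.1 Our motivation

Let $s$ be a descent direction at $x$ and let $\mu\in(0,1)$. Chen and Sun [5] start from the observation that

$$g(x+\alpha s)^\top s\le\mu\,g(x)^\top s\tag{2.1}$$

for all small $\alpha>0$. If $f$ is convex, then (2.1) implies the Armijo condition, since $f(x+\alpha s)-f(x)\le\alpha g(x+\alpha s)^\top s$. The next example shows what changes without convexity.

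**Example 2.1.** *Let $n=1$ and consider a step from $0$ to $h$. Suppose that $f'$ is $L$-Lipschitz and equals $-2\varepsilon$ outside a subinterval of width $w$. This subinterval can add as much as $Lw^2/4$ to $f$, but no more. Two facts follow.*

*(i) Derivatives sampled outside the subinterval are those of a linear function, even when $f(h)>f(0)$.*

*(ii) To cancel the predicted decrease $2\varepsilon h$, the subinterval must occupy at least the fraction $\sqrt{8\varepsilon/(Lh)}$ of the step.*

Fact (i) leads to the lower bounds. Fact (ii) suggests accepting steps provisionally and continuing to test them at random positions. Since the relevant length scale is unknown, these positions must be spread over all scales.

### 2.2 Model arcs and their test

Let $\|g(x)\|>\varepsilon$. The Taylor model without its constant term,

$$m_x(y)=\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[y-x]^j,$$

is available to an objective-free method.

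**Definition 2.2.** *The arc from $x$ is the solution of*

$$\gamma_x'(t)=-\frac{\nabla m_x(\gamma_x(t))}{\|\nabla m_x(\gamma_x(t))\|},\qquad\gamma_x(0)=x,$$

*followed up to the first time $\ell_x\in(0,\infty]$ at which $\|\nabla m_x(\gamma_x(t))\|=\varepsilon/2$. Put*

$$E_j(t)=\|\nabla^j(f-m_x)(\gamma_x(t))\|.$$

*For finite $t\in(0,\ell_x]$, the pair $(x,t)$ passes if*

$$E_j(t)\le\frac{\varepsilon}{12}\,t^{1-j},\qquad j=1,\dots,p,\tag{2.2}$$

*and fails otherwise.*

A test costs one evaluation. For $p=1$, the arc is the steepest descent ray, and (2.2) says that the gradient has changed by at most $\varepsilon/12$. For every $p$, the definition gives

$$\frac{d}{dt}f(\gamma_x(t))\le-\frac\varepsilon2+E_1(t).\tag{2.3}$$

Moreover, since $\varepsilon/2+\varepsilon/12<\varepsilon$,

$$\text{if }\ell_x<\infty\text{ and }(x,\ell_x)\text{ passes, then }\gamma_x(\ell_x)\text{ is }\varepsilon\text{-critical.}\tag{2.4}$$

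A *path* is a finite chain of initial pieces of arcs. The first piece starts at $x_0$, and each later piece starts where the preceding one ends. We parametrize a path by length. Each position $s>0$ then corresponds to a pair $(x,t)$, a junction being assigned to the piece that ends there. A position passes or fails together with its pair.

## 3 The audited descent algorithm

The algorithm maintains a length $h$ and a path with nodes $x_0,\dots,x_k$. Each iteration searches for the scale of the problem, extends the path, and audits one earlier position. All random draws are independent, and $\zeta$ always denotes a new standard Cauchy variable.

**Algorithm 3.1 (Audited Descent).**

**Step 0. Initialization.** *Given $x_0$, $\varepsilon>0$, and weights $w_i\ge0$ with $\sum_{i\in\mathbb Z}w_i=1$, evaluate at $x_0$. Set $h=\infty$ and $k=0$. Here and in every later step, stop as soon as an evaluation point is $\varepsilon$-critical.*

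**Step 1. Search for the scale.** *Draw an index $i$ with probability $w_i$, and test $(x_0,t)$ with*
$$t=\min\{\ell_{x_0},\ \Delta_ie^{\zeta}/\varepsilon\}.$$
*If it fails and $t<h$, set $h:=t/2$ and $k:=0$. If $h=\infty$, repeat Step 1.*

**Step 2. Extend the path.** *Test $(x_k,t)$ with $t=\min\{h,\ell_{x_k}\}$. If it fails, go to Step 4. Otherwise set $x_{k+1}=\gamma_{x_k}(t)$ and $k:=k+1$.*

**Step 3. Audit the path.** *Set $s=he^\zeta$. If $s>kh$, go to Step 1. Otherwise test position $s$ of the path, and go to Step 1 if it passes.*

**Step 4. Restart.** *Set $h:=h/2$ and $k:=0$, and go to Step 1.*

**Remark 1.** By (2.4), every piece of the path has length exactly $h$ as long as the algorithm has not stopped. Each execution of Step 1 begins an iteration, and an iteration uses at most three evaluations.

**Remark 2.** We count evaluations only. For $p=1$ all operations are explicit. For $p\ge2$, following an arc means integrating the normalized gradient flow of a known polynomial, which requires no evaluation. The models along the current path must be stored.

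## 4 Complexity analysis

Throughout this section, **A1** and **A2** hold and $T\ge1$. Define the lengths

$$\eta=\Big(\frac{\varepsilon}{12L}\Big)^{1/p},\qquad D=\frac{8\Delta}{\varepsilon},\qquad\text{so that}\qquad 8T\le\frac D\eta\le96T.\tag{4.1}$$

If $0\le t_0\le t$ and $\gamma_x([t_0,t])\subset\Omega$, then

$$E_j(t)\le\sum_{l=j}^pE_l(t_0)\frac{(t-t_0)^{l-j}}{(l-j)!}+L\frac{(t-t_0)^{p+1-j}}{(p+1-j)!},\qquad j=1,\dots,p.\tag{4.2}$$

For $j=p$ this follows from **A1**, because $\nabla^pm_x$ is constant and the arc has unit speed. The other cases follow by downward induction from $E_j(t)\le E_j(t_0)+\int_{t_0}^tE_{j+1}$. Note also that $E_j(0)=0$.

We first show that short pieces are safe.

**Lemma 4.1.** *Let $x\in\Omega$, $\|g(x)\|>\varepsilon$ and $0<t\le\min\{\eta,\ell_x\}$. Then $(x,t)$ passes and $f(\gamma_x(t))\le f(x)-\varepsilon t/4$.*

*Proof.* Let $t_1$ be the largest number in $[0,t]$ with $\gamma_x([0,t_1])\subset\Omega$. For $0<u\le t_1$, inequality (4.2) with $t_0=0$ gives

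$$E_j(u)\le Lu^p\,u^{1-j}\le\frac{\varepsilon}{12}u^{1-j}.$$

By (2.3), the derivative of $f\circ\gamma_x$ is below $-\varepsilon/4$ on $[0,t_1]$. If $t_1<t$, the arc would therefore remain in $\Omega$ beyond $t_1$, a contradiction. Hence $t_1=t$, and both claims follow. □

The next lemma is the key step. It shows that every long path has many failing positions, whatever $f$ does outside $\Omega$.

**Lemma 4.2.** *Consider a path of length at least $D$. For $a>0$, let $q(a)$ be the probability that $ae^\zeta$ is a failing position in $(0,D]$. Then*

$$q(a)\ge cT^{-\theta}\qquad\text{if } D/8\le a\le D/4,\tag{4.3}$$

$$q(a)\ge \frac{cT^{-\theta}}{\log^2(2T)}\qquad\text{if } \eta/2\le a\le D.\tag{4.4}$$

*Proof.* Denote the path by $P$, and let $\sigma$ be the largest number in $[0,D]$ with $P([0,\sigma])\subset\Omega$. By Lemma 4.1, $\sigma>0$. If $\sigma<D$, then $f(P(\sigma))=f(x_0)$. If $\sigma=D$, we use **A2**. In both cases

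$$f(P(\sigma))-f(x_0)\ge-\varepsilon\sigma/8.\tag{4.5}$$

Let $B$ be the set of failing positions in $(0,\sigma]$. It is relatively open within each piece. Let $b$ be its measure. We claim that every pair $(x,t)$ corresponding to a position in $B$ satisfies

$$E_1(t)\le\varepsilon/4+2Lb^p.\tag{4.6}$$

If $t\le2b$, then (4.2) with $t_0=0$ gives $E_1(t)\le L(2b)^p/p!\le2Lb^p$.

If $t>2b$, then $(x,t_0)$ passes for some $t_0\in[t-b,t]$. Otherwise, by openness, $B$ would contain an interval longer than $b$. Since $t-t_0\le b<t_0$, inequalities (2.2) and (4.2) give

$$E_1(t)\le\frac\varepsilon{12}\sum_{l=1}^p\frac1{(l-1)!}+Lb^p\le\frac\varepsilon4+Lb^p.$$

This proves (4.6).

By (2.3), the derivative of $f\circ P$ on $(0,\sigma)$, away from the junctions, is at most $-\varepsilon/4$ outside $B$ and at most $-\varepsilon/4+2Lb^p$ on $B$. Integrating and using (4.5), we obtain

$$b^{p+1}\ge\frac{\varepsilon\sigma}{16L}=\frac34\,\sigma\eta^p.$$

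Since $b\le\sigma$, it follows that

$$\frac34\eta\le\sigma\le D,\qquad\frac b\sigma\ge\frac34\Big(\frac\eta\sigma\Big)^\theta.$$

The variable $ae^\zeta$ has density $1/[\pi s(1+\log^2(s/a))]$. This density is nonincreasing, because the derivative of $s(1+\log^2(s/a))$ is $(1+\log(s/a))^2$. With $u=D/\sigma\ge1$, we conclude from (4.1) that

$$q(a)\ge\frac{b}{\pi\sigma(1+\log^2(\sigma/a))}\ge\frac{c\,T^{-\theta}u^\theta}{1+\log^2(\sigma/a)}.$$

If $D/8\le a\le D/4$, then $|\log(\sigma/a)|\le\log(8u)$. The ratio $u^\theta/(1+\log^2(8u))$ is bounded away from zero on $[1,\infty)$, which gives (4.3). If $\eta/2\le a\le D$, then $|\log(\sigma/a)|\le\log(192T)$, which gives (4.4). □

**Theorem 4.3.** *Suppose that **A1**–**A2** hold and $T\ge1$. Let $i$ be the integer with $\Delta\le\Delta_i<2\Delta$, and assume $w_i>0$. Then Algorithm 3.1 stops almost surely at an $\varepsilon$-critical point, and its expected number of evaluations is at most*

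$$C\Big(T+\frac{T^\theta}{w_i}\Big).$$

*Proof.* We first show that $h>\eta/2$ at all times. By Lemma 4.1, a failure in Step 1 requires $t>\eta$. If $h\le\eta$, the same lemma shows by induction that the current path lies in $\Omega$ and that all tests in Steps 2 and 3 pass. So Step 4 is reached only when $h>\eta$.

Next consider an iteration that begins with $h>D$. With probability $w_i$, Step 1 uses $a=\Delta_i/\varepsilon\in[D/8,D/4]$. There are two cases.

- If $\ell_{x_0}\ge D$, we apply (4.3) to the arc from $x_0$. A failure with $t\le D$ is found with probability at least $cT^{-\theta}$.
- If $\ell_{x_0}<D$, then $t=\ell_{x_0}$ whenever $\zeta\ge\log8$, an event of fixed positive probability. By (2.4), the algorithm then stops or finds a failure with $t<D$.

Thus, conditionally on the past, the iteration stops the algorithm or produces $h\le D$ with probability at least $cw_iT^{-\theta}$. As $h$ never increases, the expected number of iterations that begin with $h>D$ is at most $CT^\theta/w_i$.

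Group the remaining iterations by the value of $h$ with which they begin. These values lie in $(\eta/2,D]$, and each is at most half the preceding one. Hence there are at most $1+\log_2(192T)$ groups, and on every run

$$\sum_{\text{groups}}\lceil D/h\rceil\le 8D/\eta\le768\,T.$$

Within a group, every iteration except the last adds a piece to the path. After $\lceil D/h\rceil$ such iterations the path has length at least $D$. From then on, (4.4) with $a=h$ shows that each iteration ends the group with conditional probability at least $cT^{-\theta}/\log^2(2T)$.

The expected number of iterations in all groups is therefore at most

$$768\,T+CT^\theta\log^3(2T)=O(T),$$

since $\theta<1$. Remark 1 completes the proof. □

Weights proportional to $1/(1+i^2)$ give (1.3). For every $p$, the additional term has order $1/\varepsilon$, since $T^\theta=\Delta^\theta L^{1/(p+1)}/\varepsilon$.

**Theorem 4.4.** *The three upper bounds of Theorem 1.1 hold whenever all $T_i\ge1$.*

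*Proof.* (1) A *tuned run* for $(L,\Delta)$ starts at $x_0$ and repeats

$$x:=\gamma_x(\min\{\eta,\ell_x\})$$

at most $\lfloor48T\rfloor+1$ times. On $\mathcal P(L,\Delta)$, Lemma 4.1 permits at most $4\Delta/(\varepsilon\eta)\le48T$ pieces of length $\eta$. A shorter piece ends at an $\varepsilon$-critical point by (2.4). So a tuned run costs at most $50T$ evaluations and solves its class. We perform one for each $i\in I$.

(2) Apply Theorem 4.3 with $w_i=T_i^\theta/\sum_{j\in I}T_j^\theta$ for $i\in I$, and use Markov's inequality.

(3) Let the problem belong to $\mathcal P(L_r,\Delta_r)$, and let $\eta_i,D_i$ be the lengths (4.1) for the pair $(L_i,\Delta_i)$. To *probe* $i$, evaluate with value at $z=\gamma_{x_0}(\min\{D_i,\ell_{x_0}\})$. Call the probe positive if $f(x_0)-f(z)>\Delta_i$. A positive probe implies $r>i$. If the probe is not positive and $z$ is not $\varepsilon$-critical, then Lemma 4.1 and (2.4) imply $D_i>\eta_r$.

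Now bisect the ordered list $I$. Probe its lower median $i$. Keep the indices above $i$ if the probe is positive, and the remaining indices otherwise. Until an $\varepsilon$-critical point is found, the least and greatest indices $i_-$ and $i_+$ of the list satisfy

$$i_-\le r,\qquad D_{i_+}>\eta_r.\tag{4.7}$$

After at most $\lceil\log_2|I|\rceil$ probes, a single index $i$ remains, and $\eta_r<D_i\le D_r$.

Start from $x_0$ with $h=D_i$. Accept a piece of length $\min\{h,\ell_x\}$ if it reduces $f$ by at least $\varepsilon h/4$, and otherwise halve $h$. Until an $\varepsilon$-critical point is found, Lemma 4.1 and (2.4) give $h>\eta_r/2$. There are consequently at most $96T_r$ acceptances and at most $\log_2(192T_r)$ rejections. □

## 5 Lower bounds

We work with functions $F$ of one variable and $x_0=0$. Fix a nondecreasing $\psi\in C^\infty(\mathbb R)$ with $|\psi^{(p+1)}|\le1$, equal to $0$ on $(-\infty,1/4]$ and to a constant $\beta\in(0,1]$ on $[3/4,\infty)$. The *wall* on an interval $[a,a+w]$ is the function

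$$s\mapsto Lw^{p+1}\psi\Big(\frac{s-a}w\Big).$$

Its *height* is $\beta Lw^{p+1}$. A wall may be lowered by multiplying it by a factor in $[0,1]$. Our hard functions have the form

$$F(s)=-2\varepsilon s+\text{a sum of walls},\tag{5.1}$$

where the intervals lie in $[0,\infty)$, have disjoint interiors, and are locally finite. Such an $F$ is smooth and satisfies $|F^{(p+1)}|\le L$. Near any point that is not interior to one of these intervals, $F'\equiv-2\varepsilon$. We call the derivatives at such a point the *linear answer*.

Put

$$\lambda=\Big(\frac{\beta L}{9\varepsilon}\Big)^{1/p},\qquad c_1=\frac14\Big(\frac\beta9\Big)^{1/p},\qquad T_0=\frac4{c_1},$$

so that $\lambda\Delta/(4\varepsilon)=c_1T$.

Suppose that an interval of length $l$ has at most $m$ given points in its interior. To *fill* it is to put a wall on each of the subintervals into which these points divide it. By convexity of $w\mapsto w^{p+1}$, the total height is then at least

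$$\frac{\beta Ll^{p+1}}{(m+1)^p}=9\varepsilon l\Big(\frac{\lambda l}{m+1}\Big)^p.\tag{5.2}$$

**Lemma 5.1.** *Let $F$ have the form (5.1) and let $d>0$. Suppose that, for every $j\ge0$, the walls in $[2^jd,2^{j+1}d]$ have total height at least $9\varepsilon2^jd$. Then $F\ge0$ on $[2d,\infty)$, $F$ has compact level sets, and $F\in\mathcal P(L,4\varepsilon d)$.*

*Proof.* For $s\le2d$ we have $F(s)\ge-2\varepsilon s\ge-4\varepsilon d$. On $[2^{j+1}d,2^{j+2}d]$ we have $F\ge(9-8)\varepsilon2^jd$. In particular, $F(s)\to\infty$ as $|s|\to\infty$. □

Below, $d_j=\Delta_j/(4\varepsilon)$, *block $j$* is the interval $[d_j,2d_j]$, and $\lambda_i$ is the value of $\lambda$ for $L=L_i$. Thus

$$\lambda_id_j=c_12^{j-i}T_i.\tag{5.3}$$

**Theorem 5.2.** *In the setting of Theorem 1.1, suppose that an objective-free method solves $\bigcup_{i\in I}\mathcal P(L_i,\Delta_i)$ within $N$ evaluations. Then*

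$$N\ge c\sum_{i\in I}T_i\quad\text{if it is deterministic},\qquad N\ge c\sum_{i\in I}T_i^\theta\quad\text{if it is randomized}.$$

*Both bounds hold in each fixed dimension $n\ge1$. They remain true if evaluations return derivatives of all positive orders, and if only smooth functions with compact level sets and globally $L_i$-Lipschitz $p$th derivative are admitted.*

*Proof.* Let $n=1$. Give the method the linear answer at every evaluation. Let $n_j$ be the number of its first $N$ points that are interior to block $j$, so that $\sum_jn_j\le N$. If none of these points is interior to a wall interval of $F$, then the method makes the same evaluations on $F$ and finds no $\varepsilon$-critical point.

*Deterministic methods.* Fix $i\in I$, and fill every block $j\ge i$ using $L=L_i$. If $n_j+1\le\lambda_id_j$ for all $j\ge i$, then (5.2) and Lemma 5.1 give an unsolved problem in $\mathcal P(L_i,\Delta_i)$. Hence $n_j+1>\lambda_id_j\ge4$ for some $j\ge i$, and so $n_j\ge\lambda_id_j/2$. By (5.3),

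$$T_i\le\frac2{c_1}\sum_{j\ge i}2^{i-j}n_j.$$

Summing over $i\in I$ gives $\sum_iT_i\le4N/c_1$.

*Randomized methods.* Fix $i\in I$. Divide each block $j\ge i$ into $k_j=\lfloor(\lambda_id_j)^\theta\rfloor$ equal cells. Put a wall on one cell, chosen uniformly and independently of the method. Its height is

$$9\varepsilon d_j\,\frac{(\lambda_id_j)^p}{k_j^{p+1}}\ge9\varepsilon d_j,$$

so $F\in\mathcal P(L_i,\Delta_i)$ by Lemma 5.1.

The method can succeed only if its run with linear answers enters the interior of a chosen cell. Therefore

$$\frac12\le\sum_{j\ge i}\frac{\mathbb En_j}{k_j}\le\frac{2}{(c_1T_i)^\theta}\sum_{j\ge i}2^{\theta(i-j)}\,\mathbb En_j.$$

Multiplying by $T_i^\theta$ and summing over $i\in I$ gives $\sum_iT_i^\theta\le CN$.

For $n>1$, use $f(s,y)=F(s)+\frac\mu2\|y\|^2$ with $y\in\mathbb R^{n-1}$ and $\mu=\min_iL_i$. The added term is the same for every $i$, and it preserves both class membership and compactness of the level sets. □

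**Proof of Theorem 1.1.** By Theorems 4.4 and 5.2, only the lower bound $c\max_iT_i$ in part 2 remains. This is Theorem 2 of Carmon, Duchi, Hinder and Sidford [3]. It states that every randomized method, even with values and all derivatives, needs at least $cT(L,\Delta)$ evaluations to find an $\varepsilon$-critical point with probability $1/2$ on some smooth function with globally $L$-Lipschitz $p$th derivative and initial gap at most $\Delta$. □

Only this last step requires a large dimension. For $p=1$, the recent lower bound of Zhou, Liu and Suzuki [18] can take its place in every fixed dimension $n\ge7$, after increasing $T_0$.

We can now describe, up to a constant factor, which overheads depending on the scale of $\Delta$ a deterministic method can achieve.

**Corollary 5.3.** *Let $W_i>0$ for $i\in\mathbb Z$, and write $T=T(L,\Delta_i)$.*

*(a) If $\sum_i1/W_i\le1$, then one deterministic objective-free method solves every class $\mathcal P(L,\Delta_i)$ with $T\ge1$ within $200W_iT$ evaluations.*

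*(b) Suppose that one deterministic objective-free method solves each class $\mathcal P(L,\Delta_i)$ within $(W_i+o(1))T$ evaluations as $\varepsilon\to0$, where the $o(1)$ term may depend on $L$ and $i$. Then $\sum_i1/W_i\le C$.*

*Proof.* (a) We use time sharing in the manner of Levin [13]. Process $i$ performs tuned runs with gap $\Delta_i$ and with Lipschitz constants for which (1.2) equals $1,2,4,\dots$. On $\mathcal P(L,\Delta_i)$ it succeeds within $200T$ of its own evaluations. Give its $k$th evaluation the label $kW_i$, and perform all evaluations in increasing order of their labels. At most $\sum_j200TW_i/W_j\le200W_iT$ labels are at most $200TW_i$.

(b) Take a finite set $I$, choose $L_i$ with $\Delta_iL_i^{1/p}=1/W_i$, and put $\tau=\varepsilon^{-(p+1)/p}$. For small $\varepsilon$, all these classes are solved within $2\tau$ evaluations, and $T_i=\tau/W_i\ge T_0$. Theorem 5.2 gives $c\sum_{i\in I}1/W_i\le2$. □

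In particular, the leading term of (1.3) is out of reach for deterministic objective-free methods, even with an extra factor $1+|\log(\Delta/\Delta_0)|$.

Many methods in use pay much more. Call a deterministic objective-free method *forward* if, for $n=1$ and linear answers, its evaluation points form a nondecreasing sequence starting at $x_0$. This includes every deterministic method that evaluates only at its iterates and moves along descent directions, such as the full-gradient AdaGrad method of [16].

**Theorem 5.4.** *Suppose that a forward method solves $\mathcal P(L,\Delta)$ within $N$ evaluations and $\mathcal P(L',\Delta)$ within $N'$ evaluations, where $L'\ge L$ and $T(L,\Delta)\ge T_0$. Then*

$$N^pN'\ge\big(c_1T(L',\Delta)\big)^{p+1}.$$

*Proof.* Give the method linear answers, and put $d=\Delta/(4\varepsilon)$. One of its first $N$ points exceeds $d$. Otherwise, one wall on each interval $[2^jd,2^{j+1}d]$, $j\ge0$, would give an unsolved problem in $\mathcal P(L,\Delta)$. Since the method is forward, at most $N-1$ points of its entire sequence lie in $(0,d)$.

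Fill $[0,d]$ using the constant $L'$, and let $\lambda'$ be the corresponding value of $\lambda$. By (5.2), the total height is at least $H=9\varepsilon d(\lambda'd/N)^p$. Put $d'=\max\{d,H/(4\varepsilon)\}$.

Suppose that $N'+1\le\lambda'd'$. Fill every interval $[2^jd',2^{j+1}d']$, $j\ge0$, around the first $N'$ points. The resulting function satisfies

- $F\ge-\Delta$ on $(-\infty,d]$;
- $F\ge H-4\varepsilon d'\ge-\Delta$ on $[d,2d']$;
- $F\ge0$ on $[2d',\infty)$, by Lemma 5.1.

It is therefore an unsolved problem in $\mathcal P(L',\Delta)$, a contradiction. Hence

$$2N'\ge N'+1>\lambda'd'\ge\frac94\,\frac{(\lambda'd)^{p+1}}{N^p}.$$

The claim follows because $\lambda'd=c_1T(L',\Delta)$. □

For $p=1$, suppose that a forward method has a bound $A\varepsilon^{-2}$ for one pair $(L,\Delta)$. Then, for small $\varepsilon$, it needs at least $c(L'\Delta)^2/(A\varepsilon^2)$ evaluations for every $L'\ge L$. So a quadratic dependence on the Lipschitz constant is unavoidable for such methods.

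Finally, we measure the worth of a single function value.

**Theorem 5.5.** *Let $I=\{1,\dots,K\}$ and $T_i=T\ge T_0$ for all $i$. Let $N_V$ be the least number of evaluations within which a deterministic method solves $\bigcup_i\mathcal P(L_i,\Delta_i)$ when at most $V$ evaluations are with value. Then*

$$cT\big(K2^{-V}-2V-1\big)\le N_V\le V+CT\big(K2^{-V}+\log(2T)\big).$$

*In particular, $N_V=\Theta(TK2^{-V})$ whenever $K2^{-V}\ge4V+2+\log(2T)$.*

*Proof.* For the upper bound, perform up to $V$ probes of the bisection in Theorem 4.4. At most $\lceil K2^{-V}\rceil$ indices remain. By (4.1) and (4.7), the true index lies between $i_-$ and $i_++\log_2(96T)$. Perform a tuned run for each index of $I$ in this range.

For the lower bound, take $n=1$ and assume $K2^{-V}>2V+1$. The hard function for class $i$ will have no walls before block $i$. Its walls will have total height $18\varepsilon d_i$ in block $i$ and $9\varepsilon d_j$ in each block $j>i$. The total height before a block $j>i$ is then $9\varepsilon d_j$, independently of $i$.

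We maintain an interval $A$ of candidate indices, initially $I$. For each block $j$ we also maintain a subinterval $J_j$ reserved for its walls, initially the whole block. Derivatives always receive the linear answer. A value requested at $s<d_1$ is answered by $-2\varepsilon s$. When a value is requested at $s\in[d_j,2d_j)$ with $j\ge1$, replace $A$ by the larger of the sets $\{i\in A:i>j\}$ and $\{i\in A:i<j\}$.

- In the first case, answer $-2\varepsilon s$.
- In the second case, if $s$ is interior to $J_j$, replace $J_j$ by the longer of its two parts. Then answer $-2\varepsilon s+9\varepsilon d_j$ if $s\le\min J_j$, and $-2\varepsilon s+18\varepsilon d_j$ otherwise.

Since $A$ and the $J_j$ only shrink, earlier answers remain consistent. Each value reduces $|A|+1$ by a factor of at most two, so after $N_V$ evaluations we have $|A|\ge K2^{-V}-1$.

Put $a=\max A$ and $\rho_j=|J_j|/d_j$. Then $\rho_j=1$ for $j\le a$, and $\rho_j\ge2^{-V}$ for $j>a$. Let $A'=\{i\in A:i\le a-2V\}$. For $i\in A'$ and $j\ge i$, put $u_{ij}=2^{j-i}\rho_j^2$. The bounds on $\rho_j$ give

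$$u_{ij}\ge1,\qquad\sum_{i\in A',\ i\le j}\frac1{u_{ij}}\le2\quad\text{for each }j.$$

Let $n_j$ count the evaluation points interior to block $j$, and fix $i\in A'$. Suppose that $n_j+1\le c_1Tu_{ij}/2$ for all $j\ge i$. By (5.2) and (5.3), filling $J_j$ gives a height of at least

$$9\varepsilon d_j\,2^p\rho_j^{1-p}\ge18\varepsilon d_j.$$

Lower the walls to the prescribed heights. By Lemma 5.1, we obtain a problem in $\mathcal P(L_i,\Delta_i)$ that agrees with every answer and is unsolved, a contradiction.

Since $c_1T\ge4$, it follows that $n_j\ge c_1Tu_{ij}/4$ for some $j\ge i$. Hence

$$T\le\frac4{c_1}\sum_{j\ge i}\frac{n_j}{u_{ij}}.$$

Summing over $i\in A'$ gives $(K2^{-V}-2V-1)T\le8N_V/c_1$. □

## 6 Conclusions

We have determined, up to constant factors, the dimension-free evaluation complexity of objective-free methods when the smoothness constant and the initial gap are uncertain. Deterministic methods must pay separately for every possible scale of the problem. Random audits of the accepted path remove this cost from the leading term, for every order $p$ and with a Lipschitz condition on the initial level set only.

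These results concern first-order criticality and worst-case evaluation counts. The point returned by Algorithm 3.1 is not guaranteed to lie in the initial level set, and we have not studied the practical performance of the algorithm. Negative curvature steps and noisy derivatives are left for future work.

## References

[1] A. Attia and T. Koren, How free is parameter-free stochastic optimization?, *Proc. International Conference on Machine Learning*, 2024.

[2] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos and Ph.L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Math. Program.*, **163**(2017), 359-368.

[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184**(2020), 71-120.

[4] Y. Carmon and O. Hinder, The price of adaptivity in stochastic convex optimization, *Proc. Conference on Learning Theory*, 2024.

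[5] Y. Chen and W. Sun, A dwindling filter line search method for unconstrained optimization, *Math. Comp.*, **84**(2015), 187-208.

[6] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, *Proc. International Conference on Algorithmic Learning Theory*, PMLR **201**(2023), 358-374.

[7] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, **91**(2002), 239-269.

[8] N.I.M. Gould, S. Leyffer and Ph.L. Toint, A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares, *SIAM J. Optim.*, **15**(2004), 17-38.

[9] N.I.M. Gould, C. Sainvitu and Ph.L. Toint, A filter-trust-region method for unconstrained optimization, *SIAM J. Optim.*, **16**(2005), 341-357.

[10] S. Gratton, S. Jerad and Ph.L. Toint, Complexity of a class of first-order objective-function-free optimization algorithms, arXiv:2203.01647.

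[11] S. Gratton, S. Jerad and Ph.L. Toint, Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound, *SIAM J. Optim.*, **33**(2023), 1621-1646.

[12] A. Khaled and C. Jin, Tuning-free stochastic optimization, *Proc. International Conference on Machine Learning*, 2024.

[13] L.A. Levin, Universal sequential search problems, *Problems Inform. Transmission*, **9**(1973), 265-266.

[14] Y. Malitsky and K. Mishchenko, Adaptive gradient descent without descent, *Proc. International Conference on Machine Learning*, 2020.

[15] C. Varner and V. Patel, A novel first-order method with event-driven objective evaluations, arXiv:2503.03526.

[16] R. Ward, X. Wu and L. Bottou, AdaGrad stepsizes: sharp convergence over nonconvex landscapes, *J. Mach. Learn. Res.*, **21**(2020), no. 219.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *Proc. International Conference on Machine Learning*, 2020, 11173-11182.

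[18] H. Zhou, C. Liu and T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.
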